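# IDENTIFICATION OF A REACTION LAW AT UNOBSERVED STATES IN ONE SPACE DIMENSION, WITH APPLICATION TO MODAL APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equation $v_t=q_1v_{xx}+f(v)$ is considered on an interval, with zero initial and boundary values, $f\in C^\infty$ and $f(0)>0$. Observation of the solution on any subinterval is shown to determine $q_1$, and to determine $f$ on the entire range of the solution. This includes values that occur neither initially, nor on the boundary, nor at the sensor. No analyticity or restriction on changes of sign is assumed. If $q_1$ is known and $f$ is known or analytic near $0$, one point sensor away from the midpoint suffices. The main step carries knowledge of $f$ across a nondegenerate, rising interior maximum, and needs no symmetry. As a consequence, modal least-squares estimates over compact sets of smooth functions converge to the true law on the range of the solution.

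**1. Introduction.** In a self-heating material or a growing population, the largest values of the state are produced in the interior, where there is often no sensor. This paper asks whether one experiment can identify the reaction law at those values. The results are stated in § 2. Their proofs occupy §§ 3–6, and § 6 also treats modal approximation.

Banks and Kunisch [1] showed that modal estimates of finitely many parameters have subsequences converging to best fits of the data. They pointed to function parameters as the next objective, and they set identifiability aside. To conclude that estimates of a function converge to the true function, one needs identifiability in a class that is closed under the limits taken by the scheme.

For a general reaction term $f(v)$, the single-experiment theory of DuChateau and Rundell [6], Pilant and Rundell [13] and Kaltenbacher and Rundell [9] recovers $f$ at values that appear in the data. The experiment is arranged so that these values exhaust the range of the solution. This *range condition* is discussed as a limitation in [10]. Other results use infinitely many boundary inputs [7], [11], or finitely many unknown coefficients [2].

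The maximum principle can also separate two candidates whose difference has finitely many changes of sign; compare the treatment of spatial coefficients in [15]. That property is lost under limits, however, and a smooth difference may oscillate infinitely often at the first level where it is nonzero. We know of no published single-experiment uniqueness theorem for general smooth $f$ at values generated only in the unobserved interior.

Our argument rests on the following picture. A change in $f$ acts as a source that is constant along level curves. Where these curves turn, at the maximum of the solution, the source emits a thermal wave. At distance $r$, a wave of frequency $\nu$ is damped by $\exp(-r\sqrt{|\nu|/2})$, as in sideways heat conduction [4]. Its $n$th time derivative can therefore be as large as $2^n(2n)!\,r^{-2n}$, up to powers of $n$. We show that equality of the observations forces a bound smaller than this by a large power of $n$, so that no wave can have been emitted. The unknown nonlinearity produces irregularities on the same exponential scale, so the constant $2^n$ must be kept exactly.

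We use several known ideas. Taking the solution as a coordinate is the partial hodograph method [12]. That level curves can be more regular than the nonlinearity is familiar from water waves [5]. Exponential weights with a large parameter are used in the spirit of [3].

Constants $C,c>0$ may depend on the two solutions being compared. Dependence on other parameters is shown by subscripts.

**2. The identification problem and the main results.** Let $q=(q_1,f)$ with $q_1>0$ and $f\in C^\infty(\mathbb R)$. We consider

$$v_t=q_1v_{xx}+f(v),\qquad 0<t\le T,\quad 0<x<1,\tag{2.1}$$

$$v(t,0)=v(t,1)=0,\qquad v(0,x)=0.\tag{2.2}$$

Solutions are classical and continuous on the closed rectangle, hence smooth for $t>0$. A tilde marks quantities belonging to a second parameter.

THEOREM 2.1. *Let $v,\tilde v$ solve* (2.1)–(2.2) *with parameters $q,\tilde q$. Assume $f(0)>0$, and put $M_T=\max v$.*

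(a) *If $v=\tilde v$ on $(0,T)\times I$ for a nonempty open interval $I\subset(0,1)$, then $q_1=\tilde q_1$ and $f=\tilde f$ on $[0,M_T]$.*

(b) *Suppose that $q_1=\tilde q_1$ and that $f-\tilde f$ does not change sign on some interval $(0,s_0)$. If $v(\cdot,x_1)=\tilde v(\cdot,x_1)$ for one $x_1\in(0,1)\setminus\{\frac12\}$, or if $v_x(\cdot,1)=\tilde v_x(\cdot,1)$, then $f=\tilde f$ on $[0,M_T]$.*

*Remark* 2.1. The interval $[0,M_T]$ is optimal, since other values of $f$ do not affect $v$. If $I$ is close to an endpoint, the recorded values form an arbitrarily small part of it. The sign hypothesis in (b) holds if both functions are analytic at $0$.

The main step is local in time. Let $v,\tilde v$ be smooth solutions of (2.1), with $q_1=\tilde q_1=1$, for $0\le x\le1$ and $t$ near $t_0$. We assume:

- (H1) $v(t_0,\cdot)$ attains its maximum $M$ only at an interior point $x_0$, and $v_{xx}<0<v_t$ at $(t_0,x_0)$.
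- (H2) $v=\tilde v$ for $t\le t_0$.
- (H3) $f(s)=\tilde f(s)$ for every value $s\le M$ taken by $v$.
- (H4) $v=\tilde v$ at $x=0$ and $x=1$, and $v_x=\tilde v_x$ at $x=1$.

THEOREM 2.2. *Under* (H1)–(H4), *$f=\tilde f$ in a neighborhood of $M$.*

We use the parabolic maximum principles and Hopf's lemma [14], together with unique continuation [16]. The latter says that a solution of $w_t=w_{xx}+a_0w$ in a rectangle, with $a_0$ bounded, vanishes if it has zero Cauchy data on one lateral side.

To prepare the proof of Theorem 2.2, put $\mu_0=v_t(t_0,x_0)$ and

$$u(t,x)=\frac{v(t_0+\varepsilon^2t,\ x_0+\varepsilon x)-M}{\mu_0\varepsilon^2}.$$

Define $\tilde u$ likewise and let $w=u-\tilde u$. Both $u$ and $\tilde u$ solve equations of type (2.1) with unit diffusivity. By (H2), $w=0$ for $t\le0$. Taylor's formula gives, for some $\gamma>0$,

$$u=t-\gamma x^2+O(\varepsilon),\qquad w=O(\varepsilon^2),\tag{2.3}$$

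with all derivatives, on compact sets.

Set $h(s)=\mu_0^{-1}(f-\tilde f)(M+\mu_0\varepsilon^2s)$ for $0\le s\le3$ and $h=0$ for $s\le0$, and cut $h$ off smoothly on $[3,4]$. By (H3), $h$ is smooth and is $O(\varepsilon^2)$ with all derivatives. For $t\le5/2$,

$$w_t-w_{xx}=h(u)+a_0w,\qquad |a_0|\le C.\tag{2.4}$$

By (H1), $u\le Ct-cx^2$ for $t\geq0$ on the whole rescaled interval. Fix $L\geq4$ such that $u<0$ and $t-\gamma x^2<-1$ whenever $|x|\geq L-2$ and $0\le t\le3$. Unique continuation gives

$$w=0\quad\text{for }x\geq L-2,\ t\le5/2.\tag{2.5}$$

Throughout §§ 3–5, $\varepsilon$ is small and constants do not depend on it.

**3. Regularity of level curves.** This section applies to both $u$ and $\tilde u$. Write $p=u_x$, and let $\xi(t)=O(\varepsilon)$ be the zero of $p(t,\cdot)$ near $0$. For $0<x-\xi(t)\le3L$ define

$$b=-u_t/p,\qquad Z=\partial_t+b\partial_x,\qquad g=(u_t-u_{xx})/p=-b-p_x/p,$$

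$$X_n=Z^nx,\qquad Y_n=\partial_xX_n,\qquad V_{2n}=X_n,\qquad V_{2n+1}=Y_n.$$

Thus $Z$ differentiates along level curves, $X_1=b$ and $Y_0=1$. With sums taken over $i+j+k=n$, put

$$P_n=\sum_{k<n}\frac{n!}{i!j!k!}Y_iY_jX_{k+1}-X_1Y_n,\qquad \Gamma_n=\sum\frac{n!}{i!j!k!}Y_iY_jY_k-Y_n.$$

LEMMA 3.1. *For $m\geq2$,*

$$\partial_xV_m=V_{m+1}+E_m,\qquad ZV_m=V_{m+2}+G_m,\tag{3.1}$$

*where $E_{2n}=G_{2n}=0$, $E_{2n+1}=P_n+g\Gamma_n$ and $G_{2n+1}=-Y_1Y_n$.*

*Proof.* Let $J=1/p$. In the coordinates $(t,s)$ with $s=u$, the coordinate fields are $Z$ and $\partial_s=J\partial_x$. They commute, so $Z^nJ=JY_n$, which gives the formula for $ZY_n$. The differential equation reads $\partial_sJ=J^2X_1+(pg)J^3$. Here $pg$ is the reaction term, so $Z(pg)=0$. Apply $Z^n$, and use $\partial_xY_n=J^{-2}Z^n\partial_sJ-(b+g)Y_n$. ∎

Set

$$c_m=2^{m/2}m!,\qquad \beta=0.9.$$

LEMMA 3.2. *Let $m=2n+1\geq3$ and $R>0$, and write $V_j=c_jR^{1-j}W_j$. Then $R^mP_n/c_m$ and $R^{m-1}\Gamma_n/c_m$ are cubic forms in $W_1,\dots,W_m$. Their monomials fall into groups indexed by $0\le l\le2n/3$. In group $l$:*

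(i) *the absolute values of the coefficients sum to at most $C(l+1)^4(2/3)^l$;*

(ii) *each monomial has one high factor, of index $m-2l$ or $m-2l+1$, and two low factors, whose indices are at most $n+2$ and sum to at most $2l+3$.*

*Proof.* Let $l=n-\max(i,j,k)$. There are at most $3(l+1)$ triples for each $l$. The coefficient arising from $Y_iY_jX_{k+1}$ is

$$2^{3/2}\,\frac{(2i+1)(2j+1)(2k+1)(2k+2)}{2n+1}\binom{n}{i,j,k}\binom{2n}{2i,2j,2k}^{-1}.$$

For $l=0$ it is bounded, because $k<n$. For $l\geq1$ the fraction is at most $Cn(l+1)^2$, and

$$\binom{2n}{2i,2j,2k}\geq\binom n{i,j,k}^2,\qquad \binom n{i,j,k}\geq\binom nl\geq\frac nl\Big(\frac32\Big)^{l-1}.$$

The terms $Y_iY_jY_k$ lack the factor $2k+2$ and are treated in the same way. The terms $X_1Y_n$ and $Y_n$ belong to group $0$. ∎

We shall use one energy identity in two directions. If $\varphi_x=\psi+E$ and $\varphi_t=\psi_x+F$, and the boundary terms in $x$ vanish, then

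$$\frac12\frac d{dt}\int\rho\varphi^2+\int\rho\psi^2=\frac12\int(\rho_{xx}+\rho_t)\varphi^2+\int(\rho_x\varphi-\rho\psi)E+\int\rho\varphi F.\tag{3.2}$$

PROPOSITION 3.1. *There is a constant $B$ with the following property. For every $K>0$ and $\varepsilon\le\varepsilon(K)$,*

$$(x-\xi)^{m-1}|V_m|\le c_m\min\{B(1.01)^m,\ C_Km^{-K}\}\tag{3.3}$$

*for all $m\geq1$, $0\le t\le1$ and $0<x-\xi(t)\le L$.*

*Proof.* Use coordinates $(t,r)$ with $r=x-\xi(t)$. By (2.3), the functions $r^{m-1}V_m$, $rg$ and $r(b-\dot\xi)$ are smooth up to $r=0$. As $\varepsilon\to0$ they converge in $C^\infty$ to the constants obtained from $t-\gamma x^2$. For $m=2n$ or $2n+1$, the limit of $r^{m-1}V_m$ has modulus at most $n!\gamma^{-n}$. Let $B=1+\sup_nn!\gamma^{-n}/c_{2n}$. From (3.1),

$$\partial_tV_m=\partial_rV_{m+1}+F_m,\qquad F_m=G_m-E_{m+1}-(b-\dot\xi)(V_{m+1}+E_m).$$

*Step 1: norms.* Choose $\phi\in C^2[0,3L]$, positive in the interior, with $\phi(r)=r$ on $[0,L]$, $\phi(3L)=0$ and $|\phi'|\le1$. On $(-1,1]\times(0,3L)$ put $R=\min(1,1+t)\phi(r)\le r$. For a point $P=(t_P,r_P)$ let

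$$\mu_P=\frac{R(P)}{R(P)^4+(r-r_P)^4+(t-t_P)^2}.$$

The integrals of the $\mu_P$ are uniformly bounded. Since $R$ is Lipschitz,

$$R|\partial_r\mu_P|+R^2|\partial_r^2\mu_P|+R^2|\partial_t\mu_P|\le C\mu_P.$$

Fix an integer $d$. Give $V_m$ degree $m-1$, give $g$ and $b-\dot\xi$ degree $1$, and add degrees in products. For $F$ of degree $a$ let

$$S(F)=\sum_{i\le d}\frac1{i!}\sup|R^a\partial_t^iF|,\qquad A(F)=\sum_{i\le d}\frac1{i!}\sup_P\|R^a\partial_t^iF\|_{L^2(\mu_P)}.$$

Then $S(FG)\le S(F)S(G)$, $A(FG)\le S(F)A(G)$ and $A\le CS$, with $C$ independent of $d$. For $\varepsilon\le\varepsilon(d)$ we also have $S(g)+S(b-\dot\xi)\le C$. Put $S_m=S(V_m)/c_m$, $A_m=A(V_m)/c_m$ and $\bar A_m=\max_{j\le m}A_j$. All these numbers are finite.

*Step 2: polynomial growth.* Suppose that $S_j\le B(1.01)^j$ for $j<m_*$, where $m_*$ is large. Since $(2/3)(1.01)^2<\beta^2$, Lemma 3.2 gives

$$A(E_m)\le Cc_m\sum_{j\le m}\beta^{m-j}A_j\qquad(m\le m_*+2),\tag{3.4}$$

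and the same with $S$ in place of $A$. Hence $A(F_m)\le Cc_{m+1}\bar A_{m+1}$ for $m\le m_*+1$.

Apply (3.2) to $(\varphi,\psi,E,F)=\partial_t^i(V_m,V_{m+1},E_m,F_m)$ with $\rho=R^{2m}\mu_P$. The boundary terms vanish with $R$. Because $|R_r|\le1$,

$$\rho_{rr}+\rho_t\le(4m^2+Cm)R^{2m-2}\mu_P.$$

Set $\varphi_0=R^{m-1}\varphi/c_m$, $\psi_0=R^m\psi/c_{m+1}$ and $e_0=R^m|E|/c_m+R^{m+1}|F|/c_{m+1}$. Divide by $c_{m+1}^2=2(m+1)^2c_m^2$ and integrate up to a time $t_1$. With norms in $L^2(\mu_P)$ over $t\le t_1$, we get

$$\frac{\int R^2\varphi_0^2\mu_P\,dr\big|_{t_1}}{4(m+1)^2}+\|\psi_0\|^2\le\Big(1+\frac Cm\Big)\|\varphi_0\|^2+\frac Cm\big(\|\varphi_0\|+\|\psi_0\|\big)\|e_0\|.\tag{3.5}$$

In particular $\|\psi_0\|\le(1+C/m)\|\varphi_0\|+C\|e_0\|/m$. Taking suprema over $P$ and summing over $i$ gives

$$A_{m+1}\le(1+C/m)A_m+C\bar A_{m+1}/m.$$

Thus $\bar A_m\le Cm^C$ for $m\le m_*+2$.

On the segment $t=t_P$, $|r-r_P|\le R(P)/m$, the weight $R^m$ is comparable to $R(P)^m$. Bound $|\varphi(P)|$ by the mean of $|\varphi|$ on this segment plus the integral of $|\psi+E|$ over it. The first term of (3.5), for the indices $m$ and $m+1$, then gives

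$$S_m\le Cm^{3/2}\bar A_{m+2}+Cm^{-1}\max_{j\le m}S_j\qquad(m\le m_*).$$

Hence $S_m\le C_0m^{a_1}$ for $m\le m_*$, with $C_0$ and $a_1$ independent of $m_*$ and $d$.

Choose a large $m_0$ such that $C_0m^{a_1}\le B(1.01)^m$ for $m\geq m_0$. Then take $\varepsilon$ so small that $S_m\le B$ for $m<m_0$. Induction on $m_*$ proves $S_m\le\min\{B(1.01)^m,C_0m^{a_1}\}$ for all $m$.

*Step 3: decay.* By (3.1),

$$V_{m+2}=\partial_tV_m+(b-\dot\xi)(V_{m+1}+E_m)-G_m.$$

Showing the number of time derivatives as a superscript, we obtain

$$S^{(d-1)}_{m+2}\le C_d\,m^{-1}\sum_{j\le m+1}\beta^{m-j}S_j^{(d)}.$$

Each use of this inequality gains one power of $m$. So $S_m^{(0)}\le C_dm^{a_1-d}$, and we take $d\geq a_1+K$. ∎

**4. An upper estimate for solutions with equal observations.** Now put

$$r=x-\max(\xi(t),\tilde\xi(t)),\qquad \theta(t)=u(t,\xi(t)),\qquad \omega=\exp(-2\lambda\theta+2\sqrt\lambda\,r).$$

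Here $r$ is Lipschitz, $\theta(0)=0$ and $\dot\theta=1+O(\varepsilon)$. We work on the set $0<t<1$, $r>0$, $x<L-1$, with the norm

$$\|F\|^2=\iint F^2r^2\omega\,dx\,dt.$$

The bounds (3.3) hold for both solutions with $r$ as the distance. Define

$$U_1=\delta=\log(p/\tilde p),\qquad U_m=r^{m-1}(V_m-\tilde V_m)/c_m\quad(m\geq2).$$

These functions vanish at $t=0$, and by (2.5) they vanish for $x\geq L-2$. Also $r|\delta|\le C|w_x|$.

PROPOSITION 4.1. *For every sufficiently large $k$, all $\varepsilon\le\varepsilon(k)$ and all large $\lambda$,*

$$\mathcal N^2:=\sum_{m\geq1}m^k\|U_m\|^2\le C_k\Big(\int_0^1\!\!\int e^{-2\lambda\theta}w_x^2\,dx\,dt+e^{-\lambda}\Big).\tag{4.1}$$

*Proof.* Take $K=k+3$. By (3.3), all the series below converge.

*Step 1: equations for the differences.* Set

$$D_{2n}=X_n-\tilde X_n,\qquad D_{2n+1}=Y_n-\tilde Y_n+\delta\tilde\Gamma_n.$$

We have $Z-\tilde Z=D_2\partial_x$ and

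$$g-\tilde g=-D_2-\delta_x,\qquad Z\delta=-\partial_xD_2-(\tilde p_x/\tilde p)D_2.\tag{4.2}$$

The correction $\delta\tilde\Gamma_n$ cancels the term $\delta_x$ when the systems (3.1) are subtracted. The result is

$$\partial_xD_m=D_{m+1}+E'_m,\qquad ZD_m=D_{m+2}+G'_m,\tag{4.3}$$

where $E'_{2n}=-\delta\tilde\Gamma_n$, $G'_{2n}=-D_2\tilde Y_n$, and

$$E'_{2n+1}=P_n-\tilde P_n+g(\Gamma_n-\tilde\Gamma_n)-D_2\tilde\Gamma_n+\delta\,\partial_x\tilde\Gamma_n,$$

$$G'_{2n+1}=G_{2n+1}-\tilde G_{2n+1}-D_2\partial_x\tilde Y_n+Z(\delta\tilde\Gamma_n)-\delta\tilde\Gamma_{n+1}.$$

For $m\geq3$ we claim that

$$\frac{r^m|E_m'|}{c_m}+\frac{r^{m+1}|G'_m|}{c_{m+1}}\le\sum_{j=1}^m\big(C\beta^{m-j}+C_Km^{2-K}\beta^j\big)|U_j|,\tag{4.4}$$

with $C$ independent of $K$.

Subtract the monomials of Lemma 3.2 one factor at a time. If the difference falls on the high factor, bound the low factors by the first bound in (3.3). This gives the terms $C\beta^{m-j}|U_j|$. If it falls on a low factor, the high factor has index at least $m/3$ and is at most $C_Km^{-K}$. This gives the terms containing $\beta^j$. The product $Y_1Y_n$ is handled in the same way.

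Every remaining term contains $U_1$, $U_2$ or $U_3$, by (4.2). For $m=2n+1$, Lemma 3.2 and (3.3) give $r^{m-1}|\tilde\Gamma_n|\le C_Kc_mm^{-K}$. By (3.1), applying $\partial_x$ or $Z$ multiplies such bounds by at most $C_Km/r$ or $C_Km^2/r^2$, respectively. This proves (4.4).

*Step 2: large indices.* Apply (3.2) with $\varphi=D_m$, $\psi=D_{m+1}$, $E=E'_m$ and

$$F=G'_m-E'_{m+1}-b(D_{m+1}+E'_m),\qquad \rho=r^{2m+2}\omega.$$

There are no lateral boundary terms; this is where (2.5) is essential. For large $\lambda$,

$$\rho_{xx}+\rho_t\geq(4m^2-Cm+\lambda r^2)\,r^{-2}\rho.$$

By Young's inequality, the term $\lambda r^2$ absorbs the contribution of $2\sqrt\lambda\rho$ to $\rho_x\varphi E$. At $t=1$ we have $\omega\le e^{-\lambda}$.

Put $U'_m=r^{m-1}D_m/c_m$, so that $|U'_m-U_m|\le C_Km^{-K}|U_1|$. Dividing by $c_{m+1}^2$ and using (4.4), we obtain

$$\|U'_m\|^2-\|U'_{m+1}\|^2\le\frac1m\sum_{j\le m+1}\big(C\beta^{m-j}+C_Km^{4-2K}\beta^j\big)\|U_j\|^2+C_Km^{-2K}e^{-\lambda}.$$

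Multiply by $m^{k+1}$ and sum over $m\geq m_1$, with $m_1=m_1(k)$ large. Summation by parts shows that the left side is at least $k\sum_{m\geq m_1}m^k\|U'_m\|^2$. On the right, the total coefficient of $\|U_j\|^2$ for $j\geq m_1$ is at most $Cj^k$, with $C$ independent of $k$. For $k\geq4C$ these terms are absorbed, and

$$\mathcal N^2\le C_k\Big(\sum_{m<m_1}\|U_m\|^2+e^{-\lambda}\Big).\tag{4.5}$$

*Step 3: small indices.* Let $F=\delta$ and $a=0$, or let $F=V_m-\tilde V_m$ and $a=m-1$. Since $r|b|+r^2|b_x|\le C$, integration by parts gives

$$\langle r^{a+2}ZF,\ r^aF\rangle\geq\tfrac12\lambda\|r^{a+1}F\|^2-C_a\|r^aF\|^2.\tag{4.6}$$

The term at $t=1$ is nonnegative and has been dropped.

Thus $\mathcal A=r^2Z+C_a$ is accretive for the norm $|F|_a=\|r^aF\|$. As in the Kallman–Rota inequality [8], apply this to $F-\alpha\mathcal AF$, where $\alpha>0$. We get $|F-\alpha\mathcal AF|_a\le|F-\alpha^2\mathcal A^2F|_a$. Since $Z(r^2)$ is bounded, it follows that for every $\alpha>0$,

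$$\|r^{a+2}ZF\|\le\alpha\|r^{a+4}Z^2F\|+C_{a,\alpha}\|r^aF\|.\tag{4.7}$$

For $m\geq2$,

$$Z(V_m-\tilde V_m)=V_{m+2}-\tilde V_{m+2}+G_m-\tilde G_m-D_2\partial_x\tilde V_m.$$

Applying $Z$ once more to this identity and to (4.2) shows that $\|r^{a+4}Z^2F\|\le C_a\mathcal N$ for each of our functions $F$. Hence (4.7) gives

$$\|U_{m+2}\|\le\alpha\mathcal N+C_{m,\alpha}\sum_{j\le m+1}\|U_j\|\quad(m\geq2),\qquad \|r^2Z\delta\|\le\alpha\mathcal N+C_\alpha\|U_1\|.$$

Multiply the second identity in (4.2) by $r^5\omega D_2$ and integrate. Since $\tilde p_x/\tilde p\le2/r$, this gives $\|rD_2\|\le2\|r^2Z\delta\|$. Therefore $\|U_2\|+\|U_3\|\le C\|r^2Z\delta\|$. By induction on $m$,

$$\|U_m\|\le\alpha\mathcal N+C_{m,\alpha}\|U_1\|.$$

Finally, (4.6) gives $\lambda\|r\delta\|^2\le C\mathcal N^2$. Splitting the integral at $\sqrt\lambda\,r=\Lambda$, we find

$$\|U_1\|^2\le C\Lambda^{-2}\mathcal N^2+Ce^{2\Lambda}\iint e^{-2\lambda\theta}w_x^2.$$

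Insert the last two estimates in (4.5). Choosing first $\alpha$ small and then $\Lambda$ large proves (4.1). ∎

**5. A lower estimate and the proof of Theorem 2.2.** Suppose that Theorem 2.2 fails. Then $0\in\operatorname{supp}h$ for every $\varepsilon$.

On $|x|\le L$ there is a smooth coordinate $y=x+O(\varepsilon)$ such that $u=\theta-\gamma y^2$. Extend it so that $y=x$ for $|x|\geq L+1$. In the coordinates $(\theta,y)$, and for $0<y\le1$,

$$Z=\dot\theta Z_0,\qquad Z_0=\partial_\theta+\frac1{2\gamma y}\partial_y.$$

We put $\mathsf Z=y^2Z_0$.

A hat denotes the Laplace transform in $\theta$ at $\tau=\lambda+i\nu$, with $\lambda\geq1$. Define

$$\|F\|_*^2=\iint F^2e^{-2\lambda\theta+\sqrt\lambda|y|}\,dy\,d\theta,\qquad \mathcal H^2=\int|\tau|^{-3/2}|\hat h|^2\,d\nu,$$

$$[F]^2=\iint\big(|\hat F_y|^2+|\tau||\hat F|^2\big)e^{\sqrt\lambda|y|}\,dy\,d\nu.$$

Some test function supported in $(0,1/20)$ has nonzero pairing with $h$. By Plancherel's theorem, for fixed $\varepsilon$ and large $\lambda$,

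$$\mathcal H\geq e^{-\lambda/10}.\tag{5.1}$$

We shall also use

$$\max\big(\sqrt\lambda,\sqrt{|\tau|/2}\big)\le\operatorname{Re}\sqrt\tau\le\sqrt{|\tau|/2}+\tfrac12\sqrt\lambda.\tag{5.2}$$

Let $w^0$ be the heat potential solving $w^0_\theta-w^0_{yy}=h(\theta-\gamma y^2)$ on the line, with $w^0=0$ for $\theta\le0$. Put $\eta=\sqrt\tau\,y$ and $\zeta=\gamma\eta^2$. Convolution with $e^{-\sqrt\tau|y|}/(2\sqrt\tau)$ gives $\hat w^0=\hat h\,\tau^{-1}\Phi(\eta)$, first for real $\tau$ and then by analytic continuation. Here $\Phi$ is the even entire function

$$\Phi=\kappa e^{-\eta}-e^{-\zeta}\Psi,\qquad \kappa=\frac12\int_{\mathbb R}e^{s-\gamma s^2}ds>0,\qquad \Psi=\int_0^\infty e^{-\gamma s^2-2\gamma\eta s}\sinh s\,ds.\tag{5.3}$$

The term $\kappa e^{-\eta}$ is the emitted wave. We have $\Psi=O(|\eta|^{-2})$ for $|\arg\eta|\le\pi/3$. On transforms, $Z_0$ acts as $\tau(1+\partial_\zeta)$.

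LEMMA 5.1. *We have $[w^0]\le C\mathcal H$. For $i\geq0$ and $j\geq1$,*

$$\|(1+\lambda y^2)^iy^{-1}\mathsf Z^jw^0\|_*\le C_{i,j}\mathcal H.$$

*Proof.* For $y\geq0$,

$$|\Phi|+|\Phi'|+|\eta^{-1}\mathsf Z^j\Phi|\le C_j\big((1+|\eta|)^{2j}e^{-\operatorname{Re}\eta}+(1+|\eta|)^{-1}e^{-\gamma\lambda y^2}\big).$$

This follows from evenness when $|\eta|\le1$, and from (5.3) and Cauchy's estimates otherwise. By (5.2), the square of the right side has integral $O(|\tau|^{-1/2})$ against $(1+\lambda y^2)^{2i}e^{\sqrt\lambda y}dy$. Apply Plancherel's theorem. ∎

Take smooth cutoffs $\chi_0(\theta)$, equal to $1$ for $\theta\le3/2$ and $0$ for $\theta\geq2$, and $\chi_1(y)$, equal to $1$ for $|y|\le L$ and $0$ for $|y|\geq L+1$. Extend $w$ by zero to the right, and put

$$z=\chi_0\,(w-\chi_1w^0/\dot\theta),\qquad z^\sharp(\theta,y)=z(\theta,y)-z(\theta-\gamma y^2,0).$$

LEMMA 5.2. *For small $\varepsilon$ and $\lambda\geq\lambda(\varepsilon)$,*

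$$[z]+\|1_{y>0}\,z^\sharp/y\|_*\le C\varepsilon\mathcal H,\qquad \|\chi_0w_y\|_*\le C\mathcal H.$$

*Proof.* In the new coordinates, (2.4) reads

$$w_\theta=a\,w_{yy}+O(|w|+|w_y|)+h(\theta-\gamma y^2)/\dot\theta,\qquad a=1+O(\varepsilon).$$

The source cancels in the equation for $z$. Thus $z_\theta-z_{yy}=\partial_yF_1+F_0$, with $F_1=(a-1)\chi_0w_y$ and

$$\|F_1\|_*\le C\varepsilon([z]+[w^0]),\qquad \|F_0\|_*\le C([z]+[w^0])+e^{-\lambda/2}.$$

The last term comes from $\chi_0'$.

By (H4), $z=0$ at $y=-\ell$, where $\ell=x_0/\varepsilon$. The Dirichlet Green function of $\tau-\partial_y^2$ on $y>-\ell$ is

$$\frac{e^{-\sqrt\tau|y-y'|}-e^{-\sqrt\tau(y+y'+2\ell)}}{2\sqrt\tau}.$$

By (5.2), $\operatorname{Re}\sqrt\tau-\sqrt\lambda/2\geq|\tau|^{1/2}/3$. Young's convolution inequality therefore gives

$$[z]\le C\big(\|F_1\|_*+\lambda^{-1/2}\|F_0\|_*\big).$$

Absorbing $[z]$ and using (5.1), we obtain the bounds for $[z]$ and $w_y$.

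Next, $\hat z^\sharp(y)=\hat z(y)-e^{-\gamma\tau y^2}\hat z(0)$. For $y\le|\tau|^{-1/2}$, use Hardy's inequality and $|1-e^{-\gamma\tau y^2}|\le\gamma|\tau|y^2$. For larger $y$, estimate the two terms separately. Together with the trace inequality

$$|\tau|^{1/2}|\hat z(0)|^2\le C\int\big(|\hat z_y|^2+|\tau||\hat z|^2\big)dy,$$

this gives $\|1_{y>0}z^\sharp/y\|_*\le C[z]$. ∎

From now on all integrals are over $y>0$. The definitions and (4.3) give

$$D_2=-Zw/\tilde p,\qquad D_{2n+2}=ZD_{2n}+\tilde Y_nD_2.\tag{5.4}$$

Define $D^0_{2n}$ by the same recursion, with $w,Z,\tilde p,\tilde Y_n$ replaced by $w^0$, $Z_0$, $-2\gamma y$ and $Y_n^0=\partial_yZ_0^ny$. Induction gives

$$D_{2n}^0=(Z_0^n-Y_n^0)\frac{w^0}{2\gamma y}.$$

Put $\Theta=y^{2n}D_{2n}/c_{2n}$ and $\Theta^0=y^{2n}D^0_{2n}/c_{2n}$.

LEMMA 5.3. *For all large $n$, uniformly in $\varepsilon$ and $\lambda$, we have $\|\Theta^0\|_*\geq cn^{-3/2}\mathcal H$.*

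*Proof.* We have

$$c_{2n}\hat\Theta^0=\frac{\hat h}{2\gamma\sqrt\tau}\big[\eta^{2n}(1+\partial_\zeta)^n-y^{2n}Y_n^0\big]\frac\Phi\eta.$$

Restrict $y$ to the interval on which $2\sqrt2\,n\le|\eta|\le2\sqrt2\,n+1$. Its length is $|\tau|^{-1/2}$.

Let $E(\zeta)=e^{-\eta}/\eta$. Uniformly for complex $|s|\le2$,

$$E(\zeta+ns)/E(\zeta)=e^{-ns/(2\gamma\eta)}+o(1)\qquad(n\to\infty).$$

Also

$$(1+\partial_\zeta)^nE=\sum_{j\le n}\frac{n!}{(n-j)!\,n^j}\cdot\frac{n^jE^{(j)}}{j!}.$$

The first factors lie in $[0,1]$ and tend to $1$ for fixed $j$. Cauchy's estimates therefore give $(1+\partial_\zeta)^nE=E\,(e^{-n/(2\gamma\eta)}+o(1))$, whose modulus is at least $c|E|$. By (5.2) and Stirling's formula,

$$e^{\sqrt\lambda y/2}\,|\eta^{2n}(1+\partial_\zeta)^nE|\geq c|\eta|^{2n-1}e^{-|\eta|/\sqrt2}\geq c\,n^{-3/2}c_{2n}.$$

With the same weight, the remaining terms are at most $C(2/\gamma)^nn!$. For the term containing $\Psi$, use Cauchy's estimate on a $\zeta$-disc of radius $|\zeta|/2$. For the other, use $|y^{2n}Y_n^0|\le\gamma^{-n}n!$. Both are negligible for large $n$. Integrate in $y$ and $\nu$. ∎

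*Proof of Theorem* 2.2. Fix a large $n$. Let $\chi$ be the product of three smooth cutoffs with values in $[0,1]$, in the variables $\theta$, $y$ and $w_x/(\varepsilon y)$, such that

$$\chi=1\ \text{ if }\theta\le\tfrac12,\ y\le\tfrac12,\ |w_x|\le\varepsilon y;\qquad \operatorname{supp}\chi\subset\{\theta\le\tfrac34,\ y\le1,\ |w_x|\le2\varepsilon y\}.$$

On this support $\tilde p/p=1+O(\varepsilon)$, and hence $r/y=1+O(\varepsilon)$. Thus, for $\varepsilon\le\varepsilon(n)$,

$$\|\chi\Theta\|_*\le2\|U_{2n}\|.\tag{5.5}$$

The identity $\mathsf Z(F/y)=-F/(2\gamma y)+yF_\theta+F_y/(2\gamma)$ and (2.3) show that $\mathsf Z^i(w_x/y)=O_i(\varepsilon)$ on the support. In particular all $\mathsf Z^i\chi$ are bounded. Moreover, each $\tilde p^{\,2j}\tilde Y_j$ is smooth and differs from a constant by $O_j(\varepsilon)$, with all derivatives. Hence (5.4) gives, on the support of $\chi$,

$$\Theta=y^{-1}\sum_{j=1}^n\sigma_j\mathsf Z^jw,\qquad \Theta^0=y^{-1}\sum_{j=1}^n\sigma^0_j\mathsf Z^jw^0,$$

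where the $\sigma_j^0$ are constants and $\mathsf Z^i(\sigma_j-\sigma_j^0)=O_{i,n}(\varepsilon)$.

Insert $w=w^0/\dot\theta+z$. By Lemma 5.1, the contribution of $w^0/\dot\theta$ to $\chi\Theta$ differs from $\chi\Theta^0$ by at most $C_n\varepsilon\mathcal H$ in norm.

In the contribution of $z$ we may replace $z$ by $z^\sharp$, since $\mathsf Z$ annihilates functions of $\theta-\gamma y^2$. Pair this contribution with $\Theta^0$ and integrate all the derivatives $\mathsf Z$ by parts. No boundary term occurs, since $\mathsf Z$ vanishes at $y=0$. Each derivative of the weight costs a factor $O(1+\lambda y^2)$. Lemmas 5.1 and 5.2 now give

$$|\langle\chi(\Theta-\Theta^0),\Theta^0\rangle_*|\le C_n\varepsilon\mathcal H^2.\tag{5.6}$$

For large $\lambda$ we also have

$$\|(1-\chi)\Theta^0\|_*\le C_n\varepsilon\mathcal H.\tag{5.7}$$

There are three regions to check.

- On $y\geq\frac12$, Lemma 5.1 with $i=1$ gives $O_n(\mathcal H/\lambda)$.
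- On $\theta\geq\frac12$, $y\le1$, comparison with the norm for $\lambda=1$ gives $O_n(e^{-\lambda/3})$, and (5.1) applies.
- In the remaining region $|w_x|\geq\varepsilon y$. The function $w^0$ is even in $y$ and is $O(\varepsilon^2)$ with all derivatives. So $|\Theta^0|\le C_n\varepsilon^2y\le C_n\varepsilon|w_x|$, and Lemma 5.2 applies.

Combining (5.5)–(5.7),

$$\|\Theta^0\|_*^2\le2\|U_{2n}\|\,\|\Theta^0\|_*+C_n\varepsilon\mathcal H^2.$$

By Lemma 5.3, $\|U_{2n}\|^2\geq cn^{-3}\mathcal H^2$ for $\varepsilon\le\varepsilon(n)$ and $\lambda\geq\lambda(n,\varepsilon)$, with $c$ independent of $n$.

On the other hand, fix $k\geq4$ as in Proposition 4.1. That proposition, Lemma 5.2 and (5.1) give $\|U_{2n}\|^2\le C_kn^{-k}\mathcal H^2$. Choosing $n$ large, then $\varepsilon$ small, and then $\lambda$ large produces a contradiction. ∎

**6. Identifiability and convergence of modal estimates.**

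*Proof of Theorem* 2.1. We first describe $v$. Since $f(0)>0$, the maximum principle gives $v>0$ in the interior. Comparison with time translates, followed by the strong maximum principle, gives $v_t>0$ there. By uniqueness, $v$ is symmetric about $x=\frac12$.

For $0<a<\frac12$, the function $v(t,2a-x)-v(t,x)$ is positive on $0<x<a$, so Hopf's lemma gives $v_x(t,a)>0$. Applied to $v_x$, the same lemma gives $v_{xx}(t,\frac12)<0$. Thus (H1) holds at every positive time, and $v(t,\frac12)$ increases strictly from $0$ to $M_T$.

In case (a), suppose $q_1\neq\tilde q_1$. Eliminating $v_{xx}$ on $(0,T)\times I$ gives

$$v_t=\frac{\tilde q_1f(v)-q_1\tilde f(v)}{\tilde q_1-q_1},\qquad v(0,x)=0.$$

By uniqueness for this ordinary differential equation, $v$ is independent of $x\in I$, which is false. Hence $q_1=\tilde q_1$. The two equations then show that $f=\tilde f$ on the observed values, which include an interval $[0,s_1]$ with $s_1>0$.

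In case (b), $v-\tilde v$ solves a linear equation with source $(f-\tilde f)(v)$, and this source has one sign for small $t$. Unless it vanishes for those times, the strong maximum principle or Hopf's lemma makes the observations differ. So again $f=\tilde f$ on some $[0,s_1]$.

Rescale time so that $q_1=1$. Let $M\le M_T$ be maximal with $f=\tilde f$ on $[0,M]$. Suppose $M<M_T$, and define $t_0\in(0,T)$ by $v(t_0,\frac12)=M$. Then (H3) holds, and (H2) follows from uniqueness for the direct problem.

It remains to check (H4), which is immediate for flux data. Otherwise, by symmetry, $v(\cdot,x_1)=\tilde v(\cdot,x_1)$ for some $x_1>\frac12$. Until shortly after $t_0$ we have $v<M$ on $[x_1,1]$. There $v-\tilde v$ solves a homogeneous linear equation with zero initial and boundary values, so it vanishes. This gives (H4), and Theorem 2.2 contradicts the maximality of $M$. ∎

The same continuation applies to other initial states, symmetric or not.

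COROLLARY 6.1. *Let $v,\tilde v$ solve* (2.1) *with the same $q_1$, the same initial state $v_0$, zero boundary values and the same flux at $x=1$. Assume that $f=\tilde f$ on $[\min v,M_0]$ for some $M_0>\max v_0$. Assume also that $v$ first reaches each level in $[M_0,\max v)$ at a single point, where $v_{xx}<0<v_t$. Then $f=\tilde f$ on the range of $v$.*

*Proof.* Otherwise let $M<\max v$ be maximal with $f=\tilde f$ on $[\min v,M]$. Apply Theorem 2.2 at the first time when $v$ reaches $M$. ∎

We turn to the modal scheme of [1], now with a function parameter. Let $Q$ consist of the pairs $(q_1,f)$ with $0<q_1^L\le q_1\le q_1^U$ and $\sup|f^{(j)}|\le K_j$ for all $j\geq0$, where the $K_j$ are arbitrary fixed numbers. This is a compact metrizable set under locally uniform convergence of all derivatives.

Let $P^N$ be the orthogonal projection of $L^2(0,1)$ onto the first $N$ sine modes. Define $v^N(\cdot\,;q)$ and the fit-to-data criterion by

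$$v^N_t=q_1v^N_{xx}+P^Nf(v^N),\qquad v^N(0)=0,\qquad J^N(q)=\int_0^T\!\!\int_I|v^N-y^N|^2\,dx\,dt.$$

THEOREM 6.1. *Let $q^*=(q_1^*,f^*)\in Q$ with $f^*(0)>0$, and suppose that the data $y^N$ converge to $v(\cdot\,;q^*)$ in $L^2((0,T)\times I)$. Let $Q^N\subset Q$ be nonempty closed sets with $\operatorname{dist}(q^*,Q^N)\to0$. Then $J^N$ has a minimizer over $Q^N$. Every sequence of minimizers $(q_1^N,f^N)$ satisfies $q_1^N\to q_1^*$, and $f^N\to f^*$ uniformly with all derivatives on $[0,\max v(\cdot\,;q^*)]$.*

*Proof.* Existence follows from continuity and compactness. Suppose $q^N\to q$ in $Q$, and write $v=v(\cdot\,;q)$. Let $\Delta$ be the Dirichlet Laplacian. With norms in $L^2(0,1)$,

$$|v^N(t;q^N)-v(t)|\le K_1\int_0^t|v^N-v|\,ds+\int_0^t\big|e^{q_1^N(t-s)\Delta}P^Nf^N(v)-e^{q_1(t-s)\Delta}f(v)\big|\,ds.$$

The last integral tends to zero uniformly in $t$, because $v$ is bounded and $\{f(v(s))\}$ is compact in $L^2$. By Gronwall's inequality, $v^N(\cdot\,;q^N)\to v$ in $C([0,T];L^2)$.

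Applying this to points of $Q^N$ that converge to $q^*$ gives $\min J^N\to0$. Every limit point of the minimizers therefore has the same observations as $q^*$. Theorem 2.1(a) and compactness complete the proof. ∎

**7. Concluding remarks.** For the experiment (2.1)–(2.2) with $f(0)>0$, observation on an interval determines everything about a smooth reaction law that affects the solution. This upgrades subsequential convergence to a best fit into convergence of the whole sequence of estimates to the true law on the range of the solution.

The results are confined to one space dimension and to maxima with $v_{xx}<0<v_t$, and they give no rate of convergence. For a single point sensor or flux sensor, we have not removed the assumption on $f-\tilde f$ near $0$ in Theorem 2.1(b).
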